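# Hermite density deconvolution with an arbitrary noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Z=X+\varepsilon$, in which $X$ has a square integrable density and $\varepsilon$ is an independent noise whose distribution is known but otherwise arbitrary. We define a class of Hermite series estimators and a selection rule that satisfies an oracle inequality with no further assumption. Given an upper bound on the radius, the rule yields one estimator whose integrated quadratic risk is within a factor $C\log n$ of the minimax risk on each Sobolev-Hermite ball of regularity $s>1/2$. The constant $C$ does not depend on the noise. We exhibit a noise for which no estimator improves on the order $\log n$. With explicit estimators, the same rule extends the oracle inequality of Sacko (2020), and it attains the exact minimax rates for $s>1/2$ when the noise is a sum of uniform variables on $[0,1]$.

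**Keywords:** Deconvolution, Hermite basis, minimax risk, model selection, oracle inequality.

**2010 Mathematics Subject Classification:** 62G07, 62C20.

## 1 Introduction

The observations in this paper are

$$Z_k=X_k+\varepsilon_k,\qquad k=1,\dots,n, \tag{1}$$

and the only standing assumptions are the following.

$(H_1)$ The $X_k$ are i.i.d., and their unknown density $f$ belongs to $\mathbb L^2(\mathbb R)$.

$(H_2)$ The $\varepsilon_k$ are i.i.d., and their distribution $P_\varepsilon$ is known.

$(H_3)$ The two sequences are independent.

The problem is to recover $f$ with a small integrated quadratic risk. We write $f_\varepsilon^*(u)=\mathbb E e^{iu\varepsilon_1}$, although $P_\varepsilon$ need not have a density. Most of the theory requires

$$c_1'(1+u^2)^\gamma e^{\mu|u|^\delta}\le |f_\varepsilon^*(u)|^{-2}\le c_1(1+u^2)^\gamma e^{\mu|u|^\delta}, \tag{2}$$

where $c_1,c_1'>0$, $\gamma,\mu,\delta\ge0$, and $\mu>0$ if and only if $\delta>0$. Optimal rates in this setting go back to Carroll and Hall (1988) and Fan (1991). Adaptive procedures were given by Pensky and Vidakovic (1999) and Comte *et al.* (2006). For a penalized estimator in the Hermite basis, Sacko (2020, Theorem 4.1 of the HAL version) obtains

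$$\mathbb E\|\hat f_{\hat m}-f\|^2\le C\inf_{m}\big\{\|f-f_m\|^2+\mathrm{pen}(m)\big\}+\frac{C'}n . \tag{3}$$

Here $f_m$ is the projection of $f$ on the first $m$ Hermite functions. For a fixed $l\ge2$, put

$$\Delta_l(m)=\frac1\pi\int_{|u|\le\sqrt{lm}}|f_\varepsilon^*(u)|^{-2}du .$$

The penalty in (3) has order $\Delta_l(m)/n$ if $\delta<1/2$, and $m^{\delta-1/2}\Delta_l(m)/n$ otherwise. The result needs a square integrable noise density and (2) with $\delta\le2$, after a rescaling if $\delta=2$. It shows that the estimator is rate optimal on Sobolev-Hermite balls.

Less is known when (2) fails. Devroye (1989) proves consistency when $f_\varepsilon^*\ne0$ almost everywhere. Hall and Meister (2007) and Delaigle and Meister (2011) treat periodic zeros. Belomestny and Goldenshluger (2021) consider noises with an exponential moment whose Laplace transform has a given product form, and find moment conditions on $f$ under which the usual rates persist. Goldenshluger and Kim (2021) study the pointwise risk for sums of uniform variables and heavy tailed $f$. Optimality for an *arbitrary* operator is known in another model: Juditsky and Nemirovski (2018) show that, in finite dimension and with additive Gaussian noise, linear estimators are minimax on ellipsoids up to a logarithmic factor.

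We remove all assumptions on the noise from the oracle inequality, and we determine how much of its optimality survives.

- Theorem 4.1 is an oracle inequality for Hermite series estimators under $(H_1)$–$(H_3)$ alone.
- Theorem 4.2 is the main result. For every $P_\varepsilon$, one estimator is within a factor $C\log n$ of the minimax risk on all Sobolev-Hermite balls with $s>1/2$ and radius below a given bound. It rests on Theorem 3.1, which identifies that minimax risk, up to the same factor, with the value of a convex problem.
- Theorem 4.3 shows that the order $\log n$ cannot be lowered.
- Corollary 4.4 gives (3) under (2) for all $\delta$, when $Z_1$ has a bounded density. The factor $m^{\delta-1/2}$ disappears for every $l>2$. Corollary 4.5 gives exact adaptive rates for sums of uniform variables and $s>1/2$.

To our knowledge, Theorems 3.1 and 4.2 have no counterpart for model (1) in the earlier literature. The duality between linear estimators and Gaussian priors used in their proof comes from Pinsker (1980) and from Juditsky and Nemirovski (2018). In model (1), the prior must also charge only densities, and the noise level depends on $f$. We handle both points with the positivity of the Mehler kernel.

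Section 2 defines the estimators and Section 3 studies their risk. Selection is the subject of Section 4. Section 5 contains some remarks, Section 6 the proofs, and Section 7 the classical results that we use.

## 2 Estimation procedure and Hermite basis

### 2.1 Useful tools

**2.1.1 Notations.** The scalar product and norm of $\mathbb L^2(\mathbb R)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $g^*(u)=\int e^{iux}g(x)dx$. We set $Kg(z)=\mathbb E g(z-\varepsilon_1)$. The operator $K$ preserves positivity and integrals, and $Z_1$ has density $Kf$. The standard Gaussian density is $\phi$. We assume $n\ge3$ and write $L=\log n$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

**2.1.2 Hermite basis.** The Hermite functions $\varphi_j$, $j\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R)$. Each is $e^{-x^2/2}$ times a polynomial of degree $j$, and

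$$\varphi_j^*=\sqrt{2\pi}\,i^j\varphi_j,\qquad -\varphi_j''+x^2\varphi_j=(2j+1)\varphi_j .$$

Let $a_j(g)=\langle g,\varphi_j\rangle$, let $S_m$ be the span of $\varphi_0,\dots,\varphi_{m-1}$, and let $\Pi_m$ be the orthogonal projection on $S_m$. We write $f_m=\Pi_mf$. The differential equation gives

$$\|g'\|^2+\|xg\|^2\le2m\|g\|^2,\qquad g\in S_m. \tag{4}$$

Define $\mathcal H$ by $\mathcal H\varphi_j=(j+1)\varphi_j$, and set $\|g\|_{(s)}=\|\mathcal H^{s/2}g\|$. With constants depending on $s\ge0$,

$$\|g\|_{(s)}^2\asymp\int(1+x^2)^sg^2(x)dx+\int(1+u^2)^s|g^*(u)|^2du ; \tag{5}$$

see for instance Yajima and Zhang (2004, Lemma 2.4). In particular, $\|g\|_{\mathbb L^1}\le C_s\|g\|_{(s)}$ for $s>1/2$.

By Mehler's formula, $e^{-t\mathcal H}$ has a positive kernel. Hence $\mathcal H^{-s/2}=\Gamma(s/2)^{-1}\int_0^\infty t^{s/2-1}e^{-t\mathcal H}dt$ preserves positivity for $s>0$, and

$$|g|\le\bar g:=\mathcal H^{-s/2}|\mathcal H^{s/2}g|,\qquad \|\bar g\|_{(s)}=\|g\|_{(s)}. \tag{6}$$

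**2.1.3 Assumptions on the noise.** The general results need none. Explicit estimators will be given in two special cases.

$(H_4)$ The function $f_\varepsilon^*$ has no zero.

$(U_p)$ The noise is a sum of $p\ge1$ independent uniform variables on $[0,1]$.

### 2.2 Estimation procedure

A *kernel* is a bounded measurable map $T:\mathbb R\to S_m$, for some $m$. It defines the estimator

$$\hat f_T=\sum_{j=0}^{m-1}\hat a_j\varphi_j,\qquad \hat a_j=\frac1n\sum_{k=1}^n\langle T(Z_k),\varphi_j\rangle .$$

Its expectation is $A_Tf$, where $A_Tg=\int T(z)Kg(z)dz$. We shall use the quantities

$$b_T=\|A_Tf-f\|,\qquad V_T=\mathbb E\|T(Z_1)\|^2,$$

$$W_T=\sup_{\|y\|=1}\mathbb E\langle T(Z_1),y\rangle^2,\qquad B_T=1\vee\sup_z\|T(z)\| .$$

The same definitions apply to bounded measurable maps with values in $\mathbb L^2(\mathbb R)$.

The estimator of Sacko (2020) uses the kernel for which $A_T=\Pi_m$. This kernel need not exist in general. The next lemma shows that a rough inverse of $K$ is enough. The device is that of generalized sampling (Adcock and Hansen, 2012).

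**Lemma 2.1.** *Let $\tau:\mathbb R\to\mathbb L^2(\mathbb R)$ be bounded and measurable, with $\|A_\tau g\|\le \alpha_1\|g\|$ for $g\in\mathbb L^1\cap\mathbb L^2$. Assume that the restriction $G$ of $\Pi_mA_\tau$ to $S_m$ is invertible, with $\|G^{-1}\|\le\alpha_2$. Then $T=G^{-1}\Pi_m\tau$ satisfies*

$$b_T\le(1+\alpha_1\alpha_2)\|f-f_m\|,\qquad \|T(z)\|\le\alpha_2\|\tau(z)\|,\qquad W_T\le\alpha_2^2W_\tau .$$

## 3 Risk study of the estimator

### 3.1 Risk for a fixed regularity

Let $\mathcal F(s,D)$ be the set of densities in the Sobolev-Hermite ball $\{g\in\mathbb L^2:\sum_jj^sa_j^2(g)\le D\}$. The minimax risk is

$$\rho_n(s,D)=\inf_{\tilde f}\sup_{f\in\mathcal F(s,D)}\mathbb E\|\tilde f-f\|^2,$$

where the infimum is over all estimators. A density satisfies $a_0^2(f)\le1$, so $\|f\|_{(s)}^2\le2^s(1+D)$ on $\mathcal F(s,D)$. For $s>1/2$, put

$$\beta_s(T)=\sup_{\|g\|_{(s)}\le1}\|A_Tg-g\|,\qquad v_s(T)=\sup_{h\ge0,\ \|h\|_{(s)}\le1}\int\|T(z)\|^2Kh(z)dz,$$

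$$r_n(s)=\frac Ln+\inf_{T:\mathbb R\to S_{n^2}}\Big\{\beta_s(T)^2+\frac Ln\,v_s(T)+\frac{L^2}{n^2}B_T^2\Big\}. \tag{7}$$

The criterion in braces is convex in $T$, and it involves only $n$, $s$ and $P_\varepsilon$. The choice $T=0$ shows that $r_n(s)\le3$. Since $\mathbb E\|\hat f_T-f\|^2\le b_T^2+V_T/n$, we have

$$\rho_n(s,D)\le2^s(1+D)\,r_n(s).$$

The converse holds up to a logarithm, whatever the noise.

**Theorem 3.1.** *Let $s>1/2$ and $D>0$. There exist $C$ and $n_0$, depending only on $s$ and $D$, such that for every $P_\varepsilon$, every $n\ge n_0$ and every $s'\in[s-1/L,s]$,*

$$r_n(s')\le C\,(\log n)\,\rho_n(s,D). \tag{8}$$

*For $1/2<t<s$ we also have, with $C'$ depending only on $s,t,D$,*

$$r_n(s')\le C'\rho_{\lfloor n/\log n\rfloor}(t,D). \tag{9}$$

Bound (9) is meant for noises with logarithmic rates, for which (8) is too crude. It loses an arbitrarily small amount of regularity and a factor $\log n$ in the sample size.

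### 3.2 Explicit kernels and rates of convergence

Let $\Xi(m)=\sup_{|u|\le\sqrt{2m}}|f_\varepsilon^*(u)|^{-2}$.

**Proposition 3.2.** *Under $(H_4)$, there are explicit kernels $T_m:\mathbb R\to S_m$ such that, with a numerical constant $C$,*

$$b_{T_m}\le C\|f-f_m\|,\qquad W_{T_m}\le V_{T_m}\le B_{T_m}^2\le C\Delta_2(m),\qquad W_{T_m}\le C\|Kf\|_\infty\Xi(m).$$

Under $(U_p)$, the function $f_\varepsilon^*$ has zeros of order $p$, and the variance depends on the tails of $f$. Put

$$\omega_m(f)=\mathbb E\big[\big((1+|X_1|)\wedge\sqrt m\big)^{2p-1}\big].$$

**Proposition 3.3.** *Assume $(U_p)$.*

*(i) There are explicit kernels $T_m:\mathbb R\to S_m$ such that, with $C$ depending only on $p$,*

$$b_{T_m}\le C\|f-f_m\|,\quad V_{T_m}\le Cm^{p+1/2}\omega_m(f),\quad W_{T_m}\le Cm^p\omega_m(f),\quad B_{T_m}^2\le Cm^{2p}.$$

*(ii) For $s>1/2$ and $D>0$, the exact order of $\rho_n(s,D)$ is given in Table 1.*

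| | $1/2<s<2p-1/2$ | $s=2p-1/2$ | $s>2p-1/2$ |
|---|---|---|---|
| Rate | $n^{-\frac{2s}{s+4p+1/2}}$ | $\big(\sqrt{\log n}/n\big)^{\frac{2s}{2s+2p+1}}$ | $n^{-\frac{2s}{2s+2p+1}}$ |

Table 1. Minimax rates on $\mathcal F(s,D)$ under $(U_p)$.

The last column is the usual rate, which Belomestny and Goldenshluger (2021) obtain under moment conditions. Our kernels are a smoothly truncated and corrected version of their one-sided series.

## 4 Adaptive estimation and model selection

Fix kernels $T_1,\dots,T_M$ and numbers $q_1,\dots,q_M\ge0$. We write $\hat f_i,b_i,V_i,W_i,B_i$ for the objects attached to $T_i$, and we set

$$x_i=4\log\big((i+1)B_i\big),\qquad \mathrm{pen}(i)=\frac{V_i+x_iW_i}n+\frac{x_i^2B_i^2}{n^2}.$$

Let $\widehat{\mathrm{pen}}(i)$ be the same expression with $V_i$ and $W_i$ replaced by

$$\hat V_i=\frac1n\sum_{k=1}^n\|T_i(Z_k)\|^2,\qquad \hat W_i=\sup_{\|y\|=1}\frac1n\sum_{k=1}^n\langle T_i(Z_k),y\rangle^2 .$$

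With $\hat\lambda_i=q_i+8\,\widehat{\mathrm{pen}}(i)^{1/2}$, the selected estimator is $\hat f=\hat f_{\hat\imath}$, where

$$\hat\imath=\operatorname*{argmin}_{1\le i\le M}\Big\{\max_{j\ge i}\big(\|\hat f_j-\hat f_i\|-\hat\lambda_j\big)_++\hat\lambda_i\Big\}. \tag{10}$$

This rule follows Goldenshluger and Lepski (2011). Empirical thresholds are also used by Goldenshluger and Kim (2021).

**Theorem 4.1.** *Assume $(H_1)$–$(H_3)$, and let $\bar b_i=q_i+\max_{j\ge i}(b_j-q_j)_+$. Then, with a numerical constant $C$,*

$$\mathbb E\|\hat f-f\|^2\le C\min_{1\le i\le M}\big\{\bar b_i^{\,2}+\mathrm{pen}(i)\big\}+\frac Cn. \tag{11}$$

We now choose the kernels for a general noise. Fix $D_0>0$, and let $M=\lceil L^2\rceil$ and $s_i=1/2+(M+1-i)/L$. Let $T_i:\mathbb R\to S_{n^2}$ be any kernel for which the criterion in braces in (7), with $s=s_i$, is at most $r_n(s_i)$. Finally, set

$$q_i=\big(2^{s_i}(1+D_0)\big)^{1/2}\beta_{s_i}(T_i).$$

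**Theorem 4.2.** *Let $\hat f$ be selected by (10) with these choices. For all $s>1/2$ and $0<D\le D_0$, there exist $C$ and $n_0$, depending only on $s$ and $D$, such that for every noise distribution and every $n\ge n_0$,*

$$\sup_{f\in\mathcal F(s,D)}\mathbb E\|\hat f-f\|^2\le C(1+D_0)\,(\log n)\,\rho_n(s,D). \tag{12}$$

*For $1/2<t<s$, the left side is also at most $C'(1+D_0)\rho_{\lfloor n/\log n\rfloor}(t,D)$, with $C'$ depending only on $s,t,D$.*

If no bound on $D$ is available, one may let $D_0$ tend to infinity with $n$ as slowly as desired. The logarithm in (12) cannot be avoided, even under $(H_4)$.

**Theorem 4.3.** *There is a noise with a square integrable density, satisfying $(H_4)$, such that for all $s>1/2$ and $D>0$,*

$$\limsup_{n\to\infty}\ \frac1{\log n}\ \inf_{\tilde f}\ \max_{\sigma\in\{s,s+1\}}\ \sup_{f\in\mathcal F(\sigma,D)}\frac{\mathbb E\|\tilde f-f\|^2}{\rho_n(\sigma,D)}>0 .$$

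Logarithmic losses for adaptation in $\mathbb L^2$ were found by Tsybakov (2000) in some severely ill-posed problems. Theorems 4.2 and 4.3 show that, for a known bound on the radius and $s>1/2$, the worst loss over all noises has exactly the order $\log n$.

The explicit kernels, with $q_i=0$, give inequalities of the form (3). They require no knowledge of $s$ or $D$.

**Corollary 4.4.** *Assume $(H_4)$ and $\Delta_2(1)\le n$. Apply (10), with $q_m=0$, to the kernels of Proposition 3.2 for which $\Delta_2(m)\le n$. Then, with a numerical constant $C$,*

$$\mathbb E\|\hat f-f\|^2\le C\min_m\Big\{\|f-f_m\|^2+\frac{\Delta_2(m)+\log(2\Delta_2(m))\,\big[\Delta_2(m)\wedge\|Kf\|_\infty\Xi(m)\big]}n\Big\}. \tag{13}$$

*Suppose moreover that (2) holds, with any $\delta\ge0$, and that $Kf$ is bounded.*

*(i) If $l>2$, or if $l=2$ and $\delta<1/2$, then (3) holds for $\hat f$ with $\mathrm{pen}(m)=\Delta_l(m)/n$. The constant $C$ is numerical, and $C'$ depends on $l$, $P_\varepsilon$ and $\|Kf\|_\infty$.*

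*(ii) If $\delta\ge1/2$, then (3) holds for $\hat f$ with $\mathrm{pen}(m)=C''m^{(\delta-1/2)\wedge(\delta/2)}\Delta_2(m)/n$, where $C''$ depends on $P_\varepsilon$.*

The density $Kf$ is bounded whenever the noise has a square integrable density, so the setting of Sacko (2020) is covered. Inequalities similar to (13) are familiar for Fourier cut-off estimators (Comte *et al.*, 2006). The gain in (i) comes from the fact that the frequencies $|u|\le\sqrt{2m}$ already suffice to estimate $m$ Hermite coefficients.

**Corollary 4.5.** *Assume $(U_p)$. Apply (10), with $q_m=0$, to the kernels of Proposition 3.3 for $m\le n^{1/p}$. Then, with $C$ depending only on $p$,*

$$\mathbb E\|\hat f-f\|^2\le C\min_{m\le n^{1/p}}\Big\{\|f-f_m\|^2+\frac{m^{p+1/2}\omega_m(f)}n\Big\}.$$

*In particular, $\hat f$ attains the rates of Table 1 for all $s>1/2$ and $D>0$.*

## 5 Concluding remarks

Theorem 4.2 and the two corollaries use the same rule with different kernels. Those of Theorem 4.2 are defined by an infinite-dimensional convex problem, and we make no claim about the cost of solving it. The condition $s>1/2$ ensures that the balls are bounded in $\mathbb L^1$, and our lower bounds do not cover $s\le1/2$. Theorem 4.3 concerns adaptation: we do not know whether the logarithm is needed in order to compare the best linear estimator with the minimax risk on a single ball.

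## 6 Proofs

### 6.1 Proof of Lemma 2.1

The operator $A_T=G^{-1}\Pi_mA_\tau$ is the identity on $S_m$, and its norm is at most $\alpha_1\alpha_2$. Hence $A_Tf-f=A_T(f-f_m)-(f-f_m)$, which gives the first bound. The other two follow from $\|G^{-1}\Pi_m\|\le\alpha_2$. ∎

### 6.2 Proof of Theorem 3.1

For a finite family $(g_i)$, write $g_\theta=\sum_i\theta_ig_i$. We use two lemmas, proved at the end of this subsection.

**Lemma 6.1.** *Let $f_0$ be a positive density, and let the $g_i\in\mathbb L^1\cap\mathbb L^2$ be linearly independent with zero integrals. Let $\Theta$ be either the cube with sides $[-1,1]$, or $2\mathcal K$, where $\mathcal K$ is a compact symmetric convex set of standard Gaussian measure at least $1/2$. Assume that $|g_\theta|\le f_0/2$ and $f_0+g_\theta\in\mathcal F(t,D)$ for all $\theta\in\Theta$. Then, for all $N\ge1$,*

$$\rho_N(t,D)\ge\operatorname{tr}\big[G(2NI+50\,\mathrm{Id})^{-1}\big],\qquad G_{ij}=\langle g_i,g_j\rangle,\quad I_{ij}=\int\frac{Kg_i\,Kg_j}{Kf_0}.$$

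**Lemma 6.2.** *Let $0<t\le s$, and let $g_i\in S_d$ satisfy $\sum_i\|g_i\|_{(s)}^2\le1$. Let $\xi$ be a standard Gaussian vector. There is a nonrandom function $U\ge0$ such that*

$$\|U\|_{(t)}^2\le\Lambda,\qquad\mathbb P\big(|g_\xi|\le U\text{ a.e.}\big)\ge3/4 .$$

*Here $\Lambda=4\log(8d)$ if $t=s$, and $\Lambda\ge1$ depends only on $s-t$ if $t<s$.*

Apply Lemma 6.1 with $f_0=\phi$ and the single function $c\,\phi(x)\sin x$, with $c$ small. Since $I\le1$, we get

$$\rho_N(t,D)\ge c/N, \tag{14}$$

with a constant that does not depend on $P_\varepsilon$.

Let $s_0<s_1$ divide $[1/2,s]$ into three equal parts, and take $n$ so large that $s-1/L\ge s_1$. Put $d=\lceil n^{1+2/(s_1-s_0)}\rceil$. To prove (8), take $t=s$ and $N=n$. To prove (9), take $t<s$ and $N=\lfloor n/L\rfloor$. With $\Lambda$ as in Lemma 6.2, we have $\Lambda/N\ge L/n$ in both cases, and $\Lambda\le CL$ in the first.

Set $\eta=C_1\Lambda\rho_N(t,D)$, where $C_1$ is a large constant. By (14), we may assume $\eta\ge L/n$. It suffices to prove $r_n(s')\le C\eta$. As $r_n(s')\le3$, we may also assume $\eta\le1$.

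**Step 1: duality.** Let $E=\{g\in S_d:\int g=0\}$. We show that some kernel $T:\mathbb R\to S_d$ satisfies

$$\sup_{g\in E,\ \|g\|_{(s)}\le1}\|A_Tg-g\|^2+\frac\Lambda Nv_s(T)\le\eta. \tag{15}$$

Consider the tensors $\Sigma=\sum_ig_i\otimes g_i$ with $g_i\in E$ and $\sum_i\|g_i\|_{(s)}^2\le1$. They form a compact convex set in finite dimension. The functions $h\ge0$ with $\|h\|_{(s)}\le1$ form a convex set, which is compact for the weak topology of $\|\cdot\|_{(s)}$. The left side of (15) is the maximum over these two sets of

$$\Phi(T;\Sigma,h)=\sum_i\|A_Tg_i-g_i\|^2+\frac\Lambda N\int\|T(z)\|^2Kh(z)dz .$$

This function is convex in $T$ and affine in $(\Sigma,h)$. It is continuous in $(\Sigma,h)$, because $T$ is bounded and $\|h\|_{\mathbb L^1}\le C_s\|h\|_{(s)}$. By the minimax theorem of Section 7.2, it suffices to find, for each fixed $(\Sigma,h)$, a kernel with $\Phi\le\eta/2$. If $\Sigma=0$, take $T=0$. Otherwise, diagonalizing $\Sigma$, we may assume that the $g_i$ are linearly independent.

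Let $U$ be given by Lemma 6.2, and define

$$h_0=c_0\big(h+U/\sqrt\Lambda\big),\qquad f_0=\Big(1-\int h_0\Big)\phi+h_0 .$$

We have $\|h_0\|_{(t)}\le2c_0$. Choose $c_0\in(0,1]$, depending only on $t$ and $D$, so that $\int h_0\le1/2$ and $3c_0\le\sqrt D$. Then $f_0$ is a positive density. The set

$$\mathcal K=\{\theta:\ |g_\theta|\le U\text{ a.e.},\ \|g_\theta\|_{(s)}\le2\}$$

is compact, symmetric and convex. By Lemma 6.2 and Markov's inequality, its Gaussian measure is at least $1/2$.

Put $a=c_0/(4\sqrt\Lambda)$. For $\theta\in2\mathcal K$, we have $|ag_\theta|\le f_0/2$ and $\|h_0+ag_\theta\|_{(t)}\le3c_0$. Since $\phi$ is proportional to $\varphi_0$, it follows that $f_0+ag_\theta\in\mathcal F(t,D)$. Let $G$ and $I$ be the matrices of the family $(g_i)$, and put $\lambda=N/\Lambda$ and $Q=(\mathrm{Id}+\lambda I)^{-1}$. Lemma 6.1, applied to $(ag_i)$, gives

$$\rho_N(t,D)\ge a^2\operatorname{tr}\big[G(2Na^2I+50\,\mathrm{Id})^{-1}\big]\ge\frac{c_0^2}{800\Lambda}\operatorname{tr}(GQ). \tag{16}$$

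Now define

$$T(z)=\lambda\sum_{i,j}Q_{ij}\frac{Kg_j(z)}{Kf_0(z)}\,g_i .$$

The set $\mathcal K$ has nonempty interior, so each $|g_j|$ is bounded by a multiple of $f_0$. Thus $T$ is bounded, after a change on a null set. From $\lambda QI=\mathrm{Id}-Q$ we get $A_Tg_j-g_j=-\sum_iQ_{ij}g_i$. Therefore

$$\sum_j\|A_Tg_j-g_j\|^2+\frac1\lambda\int\|T\|^2Kf_0=\operatorname{tr}(GQ^2)+\lambda\operatorname{tr}(GQIQ)=\operatorname{tr}(GQ).$$

Since $h\le f_0/c_0$, inequality (16) yields $\Phi\le800c_0^{-3}\Lambda\rho_N(t,D)$. This is at most $\eta/2$ if $C_1$ is large, and (15) follows.

**Step 2: truncation and centering.** Let $T$ satisfy (15), so that $v_s(T)\le n\eta/L$. Put $B_0=n\sqrt\eta/L\ge1$ and $T'=T\,\mathbf 1_{\{\|T\|\le B_0\}}$. By (6),

$$\|A_Tg-A_{T'}g\|\le B_0^{-1}\int\|T\|^2K|g|\le\sqrt\eta\,\|g\|_{(s)} .$$

Let $T''=T'+w$, where $w=\phi-A_{T'}\phi$. Then $A_{T''}\phi=\phi$, and $A_{T''}=A_{T'}$ on $E$. We have $\|w\|\le1+B_0$. Since $\|\phi\|_{(s)}\le1$, Jensen's inequality also gives $\|w\|^2\le2+2v_s(T)\le4n\eta/L$.

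Every $g\in S_d$ is the sum of $(\int g)\phi$ and of an element of $E$ whose norm $\|\cdot\|_{(s)}$ is at most $C\|g\|_{(s)}$. We conclude that

$$\|A_{T''}g-g\|\le C\sqrt\eta\,\|g\|_{(s)}\ \ (g\in S_d),\qquad v_s(T'')\le\frac{Cn\eta}L,\qquad B_{T''}\le3B_0 . \tag{17}$$

**Step 3: extension to the whole ball.** Let $\|g\|_{(s')}\le1$. Then $\|\Pi_dg\|_{(s)}\le d^{1/(2L)}\le C$, and

$$\|g-\Pi_dg\|+\|g-\Pi_dg\|_{\mathbb L^1}\le C\|g-\Pi_dg\|_{(s_0)}\le Cd^{-(s_1-s_0)/2}\le C/n .$$

We use (17) and (6) for $\Pi_dg$, and the bound on $B_{T''}$ for the remainder. This gives

$$\beta_{s'}(T'')\le C\sqrt\eta+\frac{CB_0}n\le C\sqrt\eta,\qquad v_{s'}(T'')\le\frac{Cn\eta}L+\frac{CB_0^2}n\le\frac{Cn\eta}L .$$

Replacing $T''$ by $\Pi_{n^2}T''$ increases neither $v_{s'}$ nor $B$. It increases $\beta_{s'}$ by at most $n^{-s'}\le\sqrt\eta$. Each term of (7) is then at most $C\eta$. ∎

**6.2.1 Proof of Lemma 6.1.** We use the argument of van Trees (see Gill and Levit, 1995). We need a prior density $q^2$ supported in $\Theta$, with $q$ Lipschitz, such that

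$$J:=4\int\nabla q\,\nabla q^\top\le50\,\mathrm{Id}.$$

For the cube, take $q(\theta)=\prod_i\cos(\pi\theta_i/2)$, which gives $J=\pi^2\,\mathrm{Id}$.

In the other case, $\mathcal K$ contains the Euclidean ball of radius $1/2$. Otherwise it would lie in a symmetric slab of half-width $1/2$, whose Gaussian measure is less than $1/2$. The gauge $|\cdot|_{\mathcal K}$ is thus 2-Lipschitz. Let $q^2$ be proportional to $\chi^2$ times the Gaussian density, where $\chi=1\wedge(2-|\cdot|_{\mathcal K})_+$. The normalizing constant is at least $1/2$. For a unit vector $y$, we obtain

$$y^\top Jy\le8\,\mathbb E\big(\partial_y\chi(\xi)-\chi(\xi)\langle\xi,y\rangle/2\big)^2\le8(2+1/2)^2=50 .$$

Write $f_\theta=f_0+g_\theta$. By projection on the compact convex set $\{f_\theta:\theta\in\Theta\}$, it suffices to consider estimators $f_{\tilde\theta}$ with $\tilde\theta\in\Theta$. Let $S$ be the gradient in $\theta$ of $\log\big(q^2(\theta)\prod_{k\le N}Kf_\theta(Z_k)\big)$. Under the joint law, an integration by parts gives $\mathbb E[(\tilde\theta-\theta)S^\top]=\mathrm{Id}$.

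Since $\int Kg_i=0$ and $Kf_\theta\ge Kf_0/2$, we have $\mathbb E[SS^\top]\le P:=50\,\mathrm{Id}+2NI$. Expanding the second moment matrix of $\tilde\theta-\theta-P^{-1}S$ yields

$$\mathbb E[(\tilde\theta-\theta)(\tilde\theta-\theta)^\top]\ge P^{-1}.$$

The Bayes risk is therefore at least $\operatorname{tr}(GP^{-1})$. ∎

**6.2.2 Proof of Lemma 6.2.** Put $G_i=\mathcal H^{t/2}g_i\in S_d$ and $\sigma=(\sum_iG_i^2)^{1/2}$, and assume $\sigma\not\equiv0$. Each $G_i$ is $e^{-x^2/2}$ times a polynomial of degree less than $d$. Divide these polynomials by their greatest common divisor and normalize the resulting vector. We obtain a smooth curve $e(x)$ on the unit sphere such that

$$\Big|\sum_i\xi_iG_i\Big|=\sigma|Y|,\qquad Y(x)=\langle\xi,e(x)\rangle .$$

Almost surely, $Y$ has at most $d-1$ zeros. By Section 7.3, $\int|e'|\le\pi(d-1)$.

The variables $Y(x)$ and $Y'(x)$ are independent centered Gaussian, with variances $1$ and $|e'(x)|^2$. Hence

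$$\mathbb E\sup_xe^{Y(x)^2/4}\le\mathbb Ee^{Y(0)^2/4}+\frac12\int\mathbb E\big[|Y||Y'|e^{Y^2/4}\big]dx=\sqrt2+\frac2\pi\int|e'|\le2d .$$

With probability at least $1-\alpha$, we thus have $\sup|Y|\le2\sqrt{\log(2d/\alpha)}$. Since $\mathcal H^{-t/2}$ preserves positivity, on this event

$$|g_\xi|\le U:=2\sqrt{\log(2d/\alpha)}\ \mathcal H^{-t/2}\sigma,\qquad\|U\|_{(t)}^2=4\log(2d/\alpha)\sum_i\|g_i\|_{(t)}^2 . \tag{18}$$

If $t=s$, take $\alpha=1/4$.

If $t<s$, project the $g_i$ on each block $2^\nu\le j+1<2^{\nu+1}$, $\nu\ge0$. Apply (18) to each block, with $2^{\nu+1}$ in place of $d$ and $\alpha=2^{-\nu-3}$, and add the resulting functions $U$. The exceptional probabilities sum to at most $1/4$, and

$$\|U\|_{(t)}\le2\sum_{\nu\ge0}\sqrt{2\nu+5}\ 2^{-\nu(s-t)/2}<\infty .\qquad∎$$

### 6.3 Proof of Proposition 3.2

Let $\Omega=[-\sqrt{2m},\sqrt{2m}]$, and let $\tau(z)$ be the function with Fourier transform $e^{iuz}\mathbf 1_\Omega(u)/f_\varepsilon^*(u)$. Then $(A_\tau g)^*=g^*\mathbf 1_\Omega$, so we can take $\alpha_1=1$ in Lemma 2.1. Plancherel's formula gives

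$$\|\tau(z)\|^2=\Delta_2(m)/2,\qquad\int\langle\tau(z),y\rangle^2dz\le\Xi(m)\|y\|^2 .$$

Thus $W_\tau\le\|Kf\|_\infty\Xi(m)$. Note also that $\Delta_2(m)\ge2\sqrt{2m}/\pi$.

It remains to bound $\|G^{-1}\|$ by a numerical constant. The operator $G$ is unitarily equivalent to the matrix $(\int_\Omega\varphi_j\varphi_k)_{j,k<m}$, whose eigenvalues lie in $(0,1]$. Its smallest eigenvalue is therefore at least its determinant. By Andréief's identity, this determinant equals

$$\frac1{m!}\int_{\Omega^m}\det\big(\varphi_{j-1}(u_k)\big)_{j,k\le m}^2\,du .$$

This is the probability that all eigenvalues of the Gaussian unitary ensemble lie in $\Omega$. It is positive for each $m$. By symmetry and Section 7.3, its lower limit is at least $2F_2(0)-1>0$. Lemma 2.1 concludes the proof. ∎

### 6.4 Proof of Proposition 3.3

**Part (i).** Let $R=c_2\sqrt m$, where $c_2>2p$ is chosen below. Let $\psi$ be a smooth density supported in $(-1,1)$, and put $\psi_R=R\psi(R\,\cdot)$. Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set $w_j=\binom{j+p-1}{p-1}\chi(j/R)$ for $j\ge0$, and $w_j=0$ for $j<0$. Define

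$$\tau(z)(x)=\begin{cases}\sum_jw_j\,\psi_R^{(p)}(x-j-z),&-R\le x<0,\\[2pt](-1)^p\sum_jw_j\,\psi_R^{(p)}(x+j+p-z),&0\le x\le R,\\[2pt]0,&|x|>R.\end{cases}$$

Let $\nabla h(x)=h(x)-h(x-1)$. Under $(U_p)$ we have $(Kh)^{(p)}=\nabla^ph$. With $\tilde g=\psi_R*g$ and $d_j=(\nabla^pw)_j$, summation by parts gives, for $x\ne0$,

$$A_\tau g(x)=\mathbf 1_{|x|\le R}\sum_{j\ge0}d_j\,\tilde g(x+j\operatorname{sign}x).$$

The binomial coefficients are the Taylor coefficients of $(1-z)^{-p}$, so $d_0=1$ and $d_j=0$ for $1\le j\le R$. They are also the values of a polynomial $P$ of degree $p-1$, and the $p$-th derivative of $P(y)\chi(y/R)$ is $O(1/R)$. Hence $|d_j|\le C/R$ for $j>R$, and $d_j=0$ for $j>2R+p$.

It follows that $\|A_\tau g\|\le C\|g\|$. For $g\in S_m$, it also follows from (4) that

$$\|A_\tau g-g\|\le C\big(\|\tilde g-g\|+\|g\mathbf 1_{|x|>R}\|\big)\le\frac CR\big(\|g'\|+\|xg\|\big)\le\frac C{c_2}\|g\| .$$

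For $c_2$ large, Lemma 2.1 applies with $\alpha_2=2$.

On each half-line, the terms of $\tau(z)$ have disjoint supports, and only the indices $j\le(1+|z|)\wedge2R$ contribute. Therefore

$$\|\tau(z)\|^2\le CR^{2p+1}\big((1+|z|)\wedge R\big)^{2p-1}.$$

As $|Z_1-X_1|\le p$, this gives the bounds on $V$ and $B$.

Next, $\tau(z)$ vanishes outside $E_z=z+\mathbb Z+[-1/R,1/R]$, so $\langle\tau(z),y\rangle^2\le\|\tau(z)\|^2\int_{E_z}y^2$. Given $X_1$, the variable $Z_1$ is uniform modulo $1$. Thus $\mathbb E[\int_{E_{Z_1}}y^2\mid X_1]=2\|y\|^2/R$, and the bound on $W$ follows.

**Part (ii), upper bound.** On $\mathcal F(s,D)$ we have $\|f-f_m\|^2\le Dm^{-s}$. By (5) and the Cauchy-Schwarz inequality,

$$\omega_m(f)^2\le C\int\big((1+|x|)\wedge\sqrt m\big)^{4p-2}(1+|x|)^{-2s}dx .$$

In the three columns of Table 1, the right side has order $m^{2p-1/2-s}$, $\log(2m)$ and $1$ respectively. Balancing $m^{-s}$ with $m^{p+1/2}\omega_m(f)/n$ gives the rates. The corresponding $m$ is at most $n^{1/p}$ for large $n$.

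**Part (ii), lower bound.** Let $R$ be a large integer. Let $\mathcal N\subset[2p+2,R]$ consist of $\nu$ numbers whose consecutive ratios are at least $8$. Take smooth functions $w_1,w_2$ with values in $[0,1]$ as follows: $w_1$ is supported in $[1,4]$ and equals $1$ on $[3/2,7/2]$, while $w_2$ is supported in $[2,3]$ and equals $1$ on $[9/4,11/4]$. Let $\psi\ne0$ now be smooth and supported in $(0,1)$. For $N\in\mathcal N$ and integers $0\le i<R$, put

$$a_N=\frac{c_3N^{-s}}{\sqrt{\nu N}},\qquad h=\sum_{N\in\mathcal N}a_Nw_1(\cdot/N),\qquad f_0=\Big(1-\int h\Big)\phi+h,$$

$$\alpha_N=\frac{c_4R^{-s}}{\sqrt{\nu N}},\qquad g_{N,i}(x)=\alpha_N\sum_{j\in\mathbb Z}w_2(j/N)\,\psi^{(p)}\big(R(x-j)-i\big).$$

The $g_{N,i}$ have zero integrals and disjoint supports, and $\sum_{N,i}\|g_{N,i}\|^2\asymp c_4^2R^{-2s}$.

By (5), $\|h\|_{(s)}\le Cc_3$. For $\theta$ in the cube, $g_\theta$ is supported in $[0,4R]$, and $\|g_\theta^{(k)}\|\le Cc_4R^{k-s}$ for $0\le k\le\lceil s\rceil$. So (5) also gives $\|g_\theta\|_{(s)}\le Cc_4$. Choose $c_3$ small and then $c_4$ much smaller. Since $N\le R$, we get $|g_\theta|\le f_0/2$, and the assumptions of Lemma 6.1 hold.

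Summation by parts gives

$$Kg_{N,i}(x)=\alpha_NR^{-p}\sum_j\big(\nabla^pw_2(\cdot/N)\big)(j)\ \psi\big(R(x-j)-i\big).$$

These functions have disjoint supports. Each is bounded by $C\alpha_N(RN)^{-p}$ and is supported in a subset of $[2N,7N/2]$ of measure at most $CN/R$. On that interval, $Kf_0\ge a_N$. The matrix $I$ is thus diagonal, with entries at most

$$C\nu^{-1/2}R^{-2s-2p-1}N^{s+1/2-2p}.$$

If all these entries are $O(1/n)$, Lemma 6.1 gives $\rho_n(s,D)\ge cR^{-2s}$. The following choices achieve this in the three columns:

- $\mathcal N=\{R\}$ and $R^{s+4p+1/2}\asymp n$;
- $\nu\asymp\log R$ and $R^{2s+2p+1}\asymp n/\sqrt{\log n}$;
- $\mathcal N=\{2p+2\}$ and $R^{2s+2p+1}\asymp n$. ∎

### 6.5 Proof of Theorem 4.1

Put $\xi_j=\|\hat f_j-\mathbb E\hat f_j\|$ and $\zeta=\max_j\big(\xi_j-8\,\widehat{\mathrm{pen}}(j)^{1/2}\big)_+$. Fix $i$, and let $\hat A_i$ be the maximum that appears in (10). If $\hat\imath\ge i$, then $\|\hat f-\hat f_i\|\le\hat A_i+\hat\lambda_{\hat\imath}$. If $\hat\imath<i$, then $\|\hat f-\hat f_i\|\le\hat A_{\hat\imath}+\hat\lambda_i$. In both cases, (10) gives

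$$\|\hat f-\hat f_i\|\le2(\hat A_i+\hat\lambda_i).$$

Let $E_i=\max_{j\ge i}(\|\hat f_j-f\|-\hat\lambda_j)_+$. Then

$$\hat A_i\le\|\hat f_i-f\|+E_i,\qquad\|\hat f_i-f\|\le E_i+\hat\lambda_i,\qquad E_i\le\max_{j\ge i}(b_j-q_j)_++\zeta .$$

Hence $\|\hat f-f\|\le5(E_i+\hat\lambda_i)$, and

$$\|\hat f-f\|^2\le75\big(\bar b_i^{\,2}+64\,\widehat{\mathrm{pen}}(i)+\zeta^2\big). \tag{19}$$

**The penalty.** We drop the index. We have $\mathbb E\hat V=V$. The numbers $\hat W$ and $W$ are the largest eigenvalues of the empirical and true second moment matrices of $T(Z_1)$. The difference of these matrices has mean squared Hilbert-Schmidt norm at most $B^2V/n$. Thus $\mathbb E\hat W\le W+B\sqrt{V/n}$. Since

$$\frac{xB}n\sqrt{\frac Vn}\le\frac12\Big(\frac Vn+\frac{x^2B^2}{n^2}\Big),$$

we obtain $\mathbb E\,\widehat{\mathrm{pen}}\le\frac32\,\mathrm{pen}$.

**The remainder.** We use $\mathbb E\xi\le\sqrt{V/n}$ and $\sqrt{8xB\,\mathbb E\xi/n}\le\mathbb E\xi+2xB/n$ in Bousquet's inequality (Section 7.1). With probability at least $1-e^{-x}$,

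$$\xi\le2\sqrt{V/n}+\sqrt{2xW/n}+3Bx/n .$$

Apply Maurer's inequality (Section 7.1) to $\|T(Z_k)\|^2$, and to $\langle T(Z_k),y\rangle^2$ for a unit vector $y$ attaining $W$. These variables take values in $[0,B^2]$. With probability at least $1-2e^{-x}$,

$$V\le2\hat V+2xB^2/n,\qquad W\le2\hat W+2xB^2/n .$$

As $x\ge1$, outside an event of probability at most $3e^{-x}$ we have

$$\xi^2\le\frac{24\hat V+12x\hat W}n+\frac{63x^2B^2}{n^2}\le64\,\widehat{\mathrm{pen}} .$$

The centered vectors $T(Z_k)-\mathbb ET(Z_1)$ have norm at most $2B$ and second moment at most $B^2$. Expanding the fourth power gives $\mathbb E\xi^4\le(4n+3n(n-1))B^4/n^4\le4B^4/n^2$. By the Cauchy-Schwarz inequality,

$$\mathbb E\zeta^2\le\sum_j\frac{2B_j^2}n\sqrt3\,e^{-x_j/2}=\frac{2\sqrt3}n\sum_j\frac1{(j+1)^2}\le\frac3n .$$

Taking expectations in (19) proves (11). ∎

### 6.6 Proof of Theorem 4.2

For large $n$ we have $s_M\le s\le s_1$. Let $i$ be the first index with $s_i\le s$, so that $s_i\ge s-1/L$. Let $f\in\mathcal F(s,D)$. For $j\ge i$, we have $f\in\mathcal F(s_j,D_0)$, and hence $b_j\le q_j$. It follows that

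$$\bar b_i^{\,2}=q_i^2\le2^s(1+D_0)\,r_n(s_i).$$

From $r_n(s_i)\le3$ we get $B_i\le2n$, and so $x_i\le CL$. Moreover, $W_i\le V_i\le v_{s_i}(T_i)\|f\|_{(s)}$. Thus $\mathrm{pen}(i)+1/n\le Cr_n(s_i)$. The result follows from (11), together with (8) and (9) for $s'=s_i$. ∎

### 6.7 Proof of Theorem 4.3

**The noise.** The function $\psi_0(u)=(1+|u|)^{-1}=\int_0^\infty e^{-t}e^{-t|u|}dt$ is the characteristic function of a mixture of Cauchy laws. The density of this mixture is at least $c/(1+x^2)$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Take $R_1$ large, put $R_{i+1}=R_i^3$, and define

$$f_\varepsilon^*(u)=\psi_0(u)\Big[1-\sum_{i\ge1}(1-R_i^{-2})\,\chi(|u|-R_i)\Big].$$

After two integrations by parts, the inverse Fourier transform of $\psi_0(u)\chi(|u|-R_i)$ is bounded by $CR_i^{-1}/(1+x^2)$. So, for $R_1$ large, $f_\varepsilon^*$ is the characteristic function of a density $f_\varepsilon\ge c/(1+x^2)$. This density is square integrable, and $(H_4)$ holds.

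**The minimax risks.** Let $R=R_i$ with $i$ large, and let $n=\lfloor c_5R^{2s+6}\log R\rfloor$, where $c_5$ is chosen below. By (5), the Fourier estimator with cut-off $\ell$ has risk at most

$$C\ell^{-2\sigma}+\frac1n\int_{|u|\le\ell}|f_\varepsilon^*(u)|^{-2}du$$

on $\mathcal F(\sigma,D)$. The integral is $O(R^6)$ for $\ell=R^2$, and $O(R^3)$ for $\ell=R-2$. These two choices give

$$\rho_n(s,D)\le CR^{-2s}/\log R,\qquad\rho_n(s+1,D)\le CR^{-2s-2}. \tag{20}$$

**Two hypotheses.** We follow the constrained risk argument of Brown and Low (1996). Let $h\ge0$ be a nonzero Schwartz function with $h^*$ supported in $[-1,1]$. Put

$$f_0=\Big(1-\int h\Big)\phi+h,\qquad g(x)=R^{-s}h(x)\cos(Rx),\qquad f_1=f_0+g .$$

Multiply $h$ by a small constant that does not depend on $R$. By (5), we then have $f_0\in\mathcal F(s+1,D)$ and $f_1\in\mathcal F(s,D)$. Also, $\|g\|^2=R^{-2s}\|h\|^2/2$.

Since $(Kg)^*=R^{-2}\psi_0g^*$, two integrations by parts give $|Kg(z)|\le CR^{-s-3}/(1+z^2)$. On the other hand, $Kf_0(z)\ge c/(1+z^2)$. Therefore $\int(Kg)^2/Kf_0\le CR^{-2s-6}$. For $c_5$ small, the likelihood ratio of the sample satisfies

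$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\Big(1+\int\frac{(Kg)^2}{Kf_0}\Big)^n\le R .$$

For any estimator $\tilde f$, the triangle and Cauchy-Schwarz inequalities give

$$\|g\|\le\big(\mathbb E_1\|\tilde f-f_1\|^2\big)^{1/2}+\big(R\ \mathbb E_0\|\tilde f-f_0\|^2\big)^{1/2}.$$

So either the risk at $f_1$ is at least $cR^{-2s}$, or the risk at $f_0$ is at least $cR^{-2s-1}$. By (20), one of the two ratios in the theorem is at least $c\log R$. Since $\log R\asymp\log n$, the proof is complete. ∎

### 6.8 Proof of Corollaries 4.4 and 4.5

In both cases $\bar b_m\le C\|f-f_m\|$, because $\|f-f_m\|$ is nonincreasing in $m$.

In Corollary 4.4, the inequality $\Delta_2(m)\ge2\sqrt{2m}/\pi$ gives $x_m\le C\log(2\Delta_2(m))$. Since $\Delta_2(m)\le n$, we also have $x_m^2\le Cn$. Thus (13) follows from (11) and Proposition 3.2.

Under (2),

$$\Delta_l(m)\asymp m^{\gamma+(1-\delta)/2}e^{\mu(lm)^{\delta/2}},\qquad\Xi(m)\asymp m^\gamma e^{\mu(2m)^{\delta/2}} .$$

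The second term in the numerator of (13), divided by $\Delta_2(m)$, is therefore at most

$$C\big(\log(2m)+m^{\delta/2}\big)\big(1\wedge\|Kf\|_\infty m^{(\delta-1)/2}\big).$$

This tends to $0$ if $\delta<1/2$. If $\delta>0$ and $l>2$, it is negligible compared with $\Delta_l(m)/\Delta_2(m)$. In both cases the numerator is at most $2\Delta_l(m)+C'$, which proves (i). Part (ii) follows from the same display, since $\|Kf\|_\infty\le(2\pi)^{-1}\int|f_\varepsilon^*|<\infty$.

In Corollary 4.5, we have $x_m\le C\log(2m)$ and $m^p\le n$. Proposition 3.3(i) then gives $\mathrm{pen}(m)\le Cm^{p+1/2}\omega_m(f)/n$. The rates were computed in Section 6.4. ∎

## 7 Appendix

### 7.1 Concentration inequalities

Let $Y_1,\dots,Y_n$ be i.i.d. in a Euclidean space, with $\|Y_1\|\le B$ and $\sup_{\|y\|=1}\mathbb E\langle Y_1,y\rangle^2\le W$. Put $\xi=\|n^{-1}\sum_kY_k-\mathbb EY_1\|$. The inequality of Bousquet (2002) gives, for $x>0$,

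$$\mathbb P\Big(\xi>\mathbb E\xi+\sqrt{2x(W+4B\,\mathbb E\xi)/n}+\frac{2Bx}{3n}\Big)\le e^{-x}.$$

For i.i.d. nonnegative real variables, Maurer (2003) proves

$$\mathbb P\Big(n^{-1}\sum_kY_k<\mathbb EY_1-\sqrt{2x\,\mathbb EY_1^2/n}\Big)\le e^{-x}.$$

### 7.2 Minimax theorem

Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal T$ be a convex set. Let $\Phi:\mathcal T\times\mathcal X\to\mathbb R$ be convex in its first argument, and concave and upper semicontinuous in its second. Then $\inf_{\mathcal T}\max_{\mathcal X}\Phi=\max_{\mathcal X}\inf_{\mathcal T}\Phi$ (Ky Fan, 1953).

### 7.3 Random zeros and random matrices

Let $e$ be a smooth curve on the unit sphere, obtained by normalizing a nonvanishing vector of polynomials, and let $\xi$ be standard Gaussian. The expected number of real zeros of $\langle\xi,e(x)\rangle$ is $\pi^{-1}\int|e'(x)|dx$ (Edelman and Kostlan, 1995).

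Let $(u_1,\dots,u_m)$ have density $(m!)^{-1}\det(\varphi_{j-1}(u_k))^2$, which is the eigenvalue density of the Gaussian unitary ensemble. Then $\mathbb P(\max_ku_k\le\sqrt{2m})\to F_2(0)\approx0.97$, where $F_2$ is the distribution function of Tracy and Widom (1994).

## References

[1] Adcock B, Hansen AC (2012) A generalized sampling theorem for stable reconstructions in arbitrary bases. J. Fourier Anal. Appl. 18:685–716

[2] Belomestny D, Goldenshluger A (2021) Density deconvolution under general assumptions on the distribution of measurement errors. Ann. Statist. 49:615–649

[3] Bousquet O (2002) A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris 334:495–500

[4] Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24:2524–2535

[5] Carroll RJ, Hall P (1988) Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83:1184–1186

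[6] Comte F, Rozenholc Y, Taupin ML (2006) Penalized contrast estimator for adaptive density deconvolution. Canad. J. Statist. 34:431–452

[7] Delaigle A, Meister A (2011) Nonparametric function estimation under Fourier-oscillating noise. Statist. Sinica 21:1065–1092

[8] Devroye L (1989) Consistent deconvolution in density estimation. Canad. J. Statist. 17:235–239

[9] Edelman A, Kostlan E (1995) How many zeros of a random polynomial are real? Bull. Amer. Math. Soc. 32:1–37

[10] Fan J (1991) On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19:1257–1272

[11] Fan K (1953) Minimax theorems. Proc. Natl. Acad. Sci. USA 39:42–47

[12] Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. Bernoulli 1:59–79

[13] Goldenshluger A, Kim T (2021) Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491

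[14] Goldenshluger A, Lepski O (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Statist. 39:1608–1632

[15] Hall P, Meister A (2007) A ridge-parameter approach to deconvolution. Ann. Statist. 35:1535–1558

[16] Juditsky A, Nemirovski A (2018) Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. 46:1603–1629

[17] Maurer A (2003) A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math. 4, Article 15

[18] Pensky M, Vidakovic B (1999) Adaptive wavelet estimator for nonparametric density deconvolution. Ann. Statist. 27:2033–2053

[19] Pinsker MS (1980) Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inf. Transm. 16:120–133

[20] Sacko OB (2020) Hermite density deconvolution. ALEA Lat. Am. J. Probab. Math. Stat. 17:419–443; hal-01978591

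[21] Tracy CA, Widom H (1994) Level-spacing distributions and the Airy kernel. Comm. Math. Phys. 159:151–174

[22] Tsybakov AB (2000) On the best rate of adaptive estimation in some inverse problems. C. R. Acad. Sci. Paris Sér. I Math. 330:835–840

[23] Yajima K, Zhang G (2004) Local smoothing property and Strichartz inequality for Schrödinger equations with potentials superquadratic at infinity. J. Differential Equations 202:81–110
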